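# LOWER BOUNDS ON THE PRICE OF ANARCHY OF EXPECTED RESIDUAL MODELS FOR TRAFFIC EQUILIBRIUM: ARBITRARY AND CONVEX RESIDUAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected residual (ER) method selects a traffic flow under uncertainty by minimizing the expectation of a residual function. Agdeppa, Yamashita and Fukushima showed that a suitable residual function makes this problem convex. We ask how much the selected flow can be improved by choosing a different function. The setting is fixed demands, prescribed route sets and random separable affine link costs. A residual function is any continuous nonnegative function of a feasible flow and its cost vector that vanishes exactly at equilibria. We prove that no choice of residual function guarantees an expected total travel time within a factor smaller than 2 of the optimum on all networks. For residual functions with the convexity property of the regularized gap function, the best factor is exactly 9/4. Finally, we construct a nonconvex residual function for which every local minimizer of the ER model is within a factor 2.05 of the optimum.

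**Key words:** *stochastic affine variational inequality problem, expected residual method, regularized gap function, convexity, traffic equilibrium problem, price of anarchy*

**Mathematics Subject Classification:** *90C33, 90C15, 90B20, 91A14*

## 1 Introduction

Let $S$ be the set of feasible flows of a traffic network, and let $c(x,\omega)$ be the cost vector at the flow $x$ under a random event $\omega$. The traffic equilibrium problem under uncertainty asks for $x\in S$ with
$$\langle c(x,\omega),y-x\rangle\ge 0,\quad \forall y\in S. \tag{1.1}$$
When $c(\cdot,\omega)$ is affine, this is a stochastic affine variational inequality problem.

One flow can rarely satisfy (1.1) for every event, and two substitutes are in common use. The *expected value* (EV) method solves (1.1) with the mean costs. The *expected residual* (ER) method of Chen and Fukushima [3] solves
$$\min\ E[\psi(x,c(x,\omega))]\quad\text{s.t.}\quad x\in S, \tag{1.2}$$
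where the residual function $\psi$ measures the violation of (1.1). Two standard choices are the gap function and the regularized gap function [7],
$$\operatorname{gap}(x,c)=\max_{y\in S}\langle c,x-y\rangle,\qquad f_\alpha(x,c)=\max_{y\in S}\Big\{\langle c,x-y\rangle-\frac1{2\alpha}\|x-y\|^2\Big\}.$$

Luo and Lin [10] studied (1.2) with $f_\alpha$. Agdeppa, Yamashita and Fukushima [1] proved that this residual gives a convex model when the cost matrices are uniformly positive definite with modulus $\beta$ and $\alpha\ge1/(2\beta)$. They obtained a similar result for the D-gap function and applied their models to traffic. Later studies treat uncertain demand and supply [14], other convex residuals and recourse [4, 5], and distributional robustness [8]. Each of these works analyzes particular residual functions. We know of no earlier efficiency bound that applies to all of them.

We measure a flow by its expected total travel time $T(x)=E\langle c(x,\omega),x\rangle$. The worst ratio of $T$ at a solution to $\min_S T$ is the *price of anarchy* of the method. For separable affine costs, the EV method has price of anarchy $4/3$ by the theorem of Roughgarden and Tardos [13]. Bounds are also known for equilibria of perturbed costs; see [9]. An ER solution behaves differently, because it can lower its residual by making an unused route more expensive. The following variant of the Braess network [2] shows this.

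**Example 1.1.** Let $m\ge2$. One unit of demand has routes $r_0,r_1,\dots,r_m$ and $d$. For $i\ge1$, route $r_i$ uses the link $a_i$. Route $r_0$ uses all of $a_0,\dots,a_m$, and route $d$ uses $a_0$ and a link of its own.

There are two equally likely events. In the first, $a_0$ costs $3(m-1)$ times its flow and each other $a_i$ costs $m$ times its flow. In the second, the link belonging to $d$ has a constant cost $W$. All other costs are zero.

For large $W$, a minimizer of the expected gap does not use $d$. Let $s$ be $m-1$ times the flow on $r_0$. The gap in the first event is at least
$$(1+s)^2+\frac{3s^2}{m-1}-3s,$$
with equality if $s\le1/2$ and $r_1,\dots,r_m$ carry equal flows. Hence the ER solution has $s=(m-1)/(2m+4)$. Its total travel time is $1+5s/2$ times that of the even flow with $s=0$, and this ratio tends to $9/4$.

In this paper, we determine how much of this loss another residual function can remove. For fixed demands, prescribed route sets and separable affine costs, the best price of anarchy over all networks is as follows.

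| Residual functions allowed in (1.2) | Lower bound | Upper bound |
|---|---|---|
| all continuous ones | $2$ (Theorem 3.1) | $2.05$ (Theorem 5.1) |
| those with the convexity property of $f_\alpha$ | $9/4$ (Theorem 4.1) | $9/4$ (Theorem 4.2) |

The main results are the two lower bounds, which assume no formula for $\psi$, and the new residual function that achieves $2.05$. The second row concerns instances with all slopes at least some $\beta>0$, and its upper bound is attained by $f_\alpha$ with $\alpha\ge3/(2\beta)$. Thus the regularized gap model of [1] can be improved in this measure, but only by giving up its convexity property.

Section 2 describes the models. Section 3 proves the lower bound for arbitrary residual functions, and Section 4 treats convex ones. Section 5 presents the nonconvex model, and Section 6 concludes.

## 2 ER Models for the Traffic Equilibrium Problem

A network consists of a finite set $\mathcal A$ of links and finitely many origin-destination (OD) pairs. Each OD pair $o$ has a fixed positive demand and a prescribed nonempty set $R_o$ of routes. Each route is a set of links, and $R$ denotes the set of all routes. Such a system can be drawn as a road network by placing the links in series and bypassing each with a free connector. Only the prescribed routes may be used.

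Let $K$ be the link-route incidence matrix. Then $S\subset\mathbb R_+^{\mathcal A}$ is the polytope of link flows $x=KF$, where $F\ge0$ is a route flow meeting the demands.

A *scenario* is a cost map $c(x)=Hx+k$, where $H\ge0$ is diagonal and $k\ge0$. The diagonal entries of $H$ are its *slopes*. An *instance* is a finite list of scenarios $c^i$ with weights $w_i>0$. We do not normalize the weights, since this affects neither solutions nor ratios.

A *residual function* is a continuous function $\psi:S\times\mathbb R^{\mathcal A}\to[0,\infty)$ such that
$$\psi(x,c)=0\iff\operatorname{gap}(x,c)=0 .$$
It may depend on the network in any way. For an instance, put
$$\Theta(x)=\sum_i w_i\,\psi(x,c^i(x)),\qquad T(x)=\sum_i w_i\langle c^i(x),x\rangle .$$
An *ER solution* is a global minimizer of $\Theta$ on $S$. The instance is *$\rho$-bad* for $\psi$ if every ER solution $x$ satisfies $T(x)>\rho\min_S T$.

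Our lower bounds use the following network $\mathcal U(N,n)$. It has $N$ OD pairs, each with demand $1/N$ and $n$ routes. For every nonempty $A\subseteq R$ there is one link, also called $A$, which is used by exactly the routes in $A$. Its flow $x(A)$ is the total flow on those routes. We call $\{r\}$ the *private link* of $r$ and write $x_r=x(\{r\})$.

**Remark 2.1.** On $\mathcal U(N,n)$ the route flow $F$ is a subvector of $x$. Hence our definition includes functions of $F$ and the route costs $K^Tc$, such as the route-based natural residual, regularized gap function and D-gap function, minimized over the feasible flows.

The model ER-R of [1] replaces the demand constraints by a norm penalty. For fixed demands and in the convex case, this penalty is exact once its parameter is large enough, so ER-R reduces to (1.2). We do not treat models that allow infeasible flows, such as the unconstrained ER-D model of [1], or models with additional decision variables.

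## 3 A Lower Bound for All Residual Functions

In this section we assume nothing about $\psi$ beyond the definition.

**Theorem 3.1.** *For every $\rho<2$ there exist $N$ and $n$ such that every residual function on $\mathcal U(N,n)$ has a $\rho$-bad instance. The instance can be chosen with all slopes positive.*

The proof uses four operations, none of which increases the value of $\Theta$ at the current flow:

- deleting a scenario;
- adding a scenario, of any weight, in which the current flow is an equilibrium;
- changing a scenario without changing its cost vector at the current flow;
- moving to an ER solution.

If no instance were $\rho$-bad, we could use these operations to make the weighted gap grow geometrically. At each stage a nearly unused group of routes is made cheap. The flow must then move, and its movement lowers the cost of the groups that will be offered later.

*Proof.* It suffices to find a $\rho$-bad instance with nonnegative slopes. Indeed, add $\beta>0$ to all its slopes. As $\beta\to0$, the functions $\Theta$ and $T$ converge uniformly on $S$, so cluster points of ER solutions are ER solutions of the original instance. The instance therefore remains $\rho$-bad for small $\beta$.

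We may assume $\rho=2-2\varepsilon$ with $0<\varepsilon\le1/4$. Put $\gamma=\varepsilon^2/24$. Choose an integer $J\ge2$ with $(1+\varepsilon^2/2)^{-J}\le\gamma$ and an integer $N\ge J/\gamma$. Set
$$\nu=\frac\gamma N,\qquad L=\frac{2^J}{\nu^2},\qquad \eta=\frac{\gamma}{JL},$$
and choose $n\ge2J+1/\eta$. Note that $\eta\le\nu$ and $J\nu\le\gamma$.

Number the routes of each OD pair from $1$ to $n$. A *group* consists of the $N$ routes with a given number. Suppose that $\psi$ has no $\rho$-bad instance.

*Step 1: The invariants.* We construct groups $P_1,P_2,\dots$, flows $x^0,x^1,\dots$ and positive weights $w_0,w_1,\dots$. Write
$$A_i=R\setminus(P_{i+1}\cup\dots\cup P_{i+J}),\qquad U_j=1+\sum_{i=0}^jw_i,\qquad I_j=\{i\ge0: j-J<i\le j\},$$
with $U_{-1}=1$. At stage $j$, the groups up to $P_{j+J}$ and the flows and weights up to index $j$ have been chosen, and the following hold.

(i) Any two of these groups whose indices differ by less than $2J$ are distinct. Moreover, $x^j(P_l)\le\nu$ for $j<l\le j+J$, and $x^j(P_{j+J})\le\eta$.

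(ii) $\sum_{i\in I_j}w_i\,x^j(A_i)=\varepsilon U_j$.

(iii) $(1+\varepsilon^2/2)U_{j-1}\le U_j\le2U_{j-1}$.

For $j=0$, take distinct groups $P_1,\dots,P_J$, a flow $x^0$ using none of them, and $w_0=\varepsilon/(1-\varepsilon)$.

*Step 2: The instance at stage $j$.* It has three kinds of scenarios. Link costs that are not specified are zero.

(a) For each $i\in I_j$ there is a *main scenario* of weight $w_i$, introduced at stage $i$. For each $l\in\{i+1,\dots,i+J\}$ and each OD pair $o$, give the link
$$(A_i\cap R_o)\cup P_l \tag{3.1}$$
a cost equal to its flow. At $x^i$, these links charge a route in $A_i$ at most $J(1/N+\nu)\le2\gamma$. They charge a route in $P_l$ the amount
$$x^i(A_i)+Nx^i(P_l)\in[1-\gamma,1+\gamma].$$
Put constants on the private links so that every route costs exactly $1+2\gamma$ at $x^i$. These constants are at least $1$ on $A_i$ and lie in $[\gamma,3\gamma]$ elsewhere.

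From stage $l-1$ on, the links (3.1) with index $l$ are *frozen*: the cost of each becomes the constant equal to its flow under $x^{l-1}$. Consequently, at stage $j$ and at every flow, this scenario charges

- at least $1$ to each route in $A_i$;
- a constant between $x^{l-1}(A_i)$ and $x^{l-1}(A_i)+4\gamma$ to each route in $P_l$, for $i<l\le j+1$.

(b) For each $l$ with $j+2\le l\le j+J$ there is a *guard*. It is introduced at stage $i=\max\{0,l-J\}$ and has weight $LU_i$. The link $P_l$ has a cost equal to its flow. The private links of the routes outside $P_l$ have the constant cost $x^i(P_l)\le\eta$. Thus all routes have the same cost at $x^i$.

(c) If $j<J$, there is a *starting scenario* of weight $1$, with constant cost $1$ on the private links of the routes in $A_0$.

Let $T_j$ and $\Theta_j$ be the functions $T$ and $\Theta$ of this instance. The *weighted cost* of a route is the weighted sum of its costs over the scenarios.

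*Step 3: Two estimates.* By (ii), each route in $P_{j+1}$ has, at every flow, weighted cost at most
$$\varepsilon U_j+4\gamma U_j+JL\eta U_j=(\varepsilon+5\gamma)U_j. \tag{3.2}$$
Sending all demand through $P_{j+1}$ shows that $\min_S T_j\le(\varepsilon+5\gamma)U_j$.

We claim that every flow $x$ with $x(P_l)\le\nu$ for $j+2\le l\le j+J$ satisfies
$$T_j(x)\ge(\varepsilon-2\gamma)U_j+(1-\varepsilon)\sum_{i\in I_j}w_i\,x(A_i). \tag{3.3}$$
Let $i_0=\min I_j$, and let $h_r$ be the sum of the $w_i$ with $i\in I_j$ and $r\in A_i$. Let $D$ be the total weight of the starting and main scenarios that are no longer present. Then $D=0$ if $j<J$, and $D=U_{j-J}\le\gamma U_j$ otherwise, by (iii).

Suppose that $r\in P_l$ with $i_0<l\le j+1$. By (i), an index $i\in I_j$ has $r\in A_i$ exactly when $i\ge l$. Hence $h_r=U_j-U_{l-1}$. By (ii) at stage $l-1$, the weighted cost of $r$ is at least
$$h_r+\sum_{i=i_0}^{l-1}w_i\,x^{l-1}(A_i)\ \ge\ h_r+\varepsilon U_{l-1}-D\ =\ \varepsilon U_j+(1-\varepsilon)h_r-D .$$
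If $r$ lies in none of $P_{i_0+1},\dots,P_{j+J}$, its weighted cost is at least $U_j-D$. The same lower bound then holds because $h_r\le U_j$.

The remaining routes carry total flow at most $J\nu\le\gamma$, and for them $\varepsilon U_j+(1-\varepsilon)h_r\le U_j$. Multiplying by $x_r$ and summing gives (3.3), since $\sum_rh_rx_r=\sum_{i\in I_j}w_ix(A_i)$.

*Step 4: The next stage.* The instance is not $\rho$-bad, so it has an ER solution $x^{j+1}$ with
$$T_j(x^{j+1})\le\rho(\varepsilon+5\gamma)U_j\le U_j .$$
For $j+2\le l\le j+J$, the guard of $P_l$, introduced at stage $i$, gives
$$LU_i\,x^{j+1}(P_l)^2\le U_j\le2^JU_i.$$
Thus $x^{j+1}(P_l)\le\nu$, and (3.3) applies. It yields
$$(1-\varepsilon)\sum_{i\in I_j}w_i\,x^{j+1}(A_i)\le(\varepsilon-2\varepsilon^2+12\gamma)U_j=\Big(\varepsilon(1-\varepsilon)-\frac{\varepsilon^2}2\Big)U_j .$$
Therefore $\mu=\sum_{i\in I_j\cap I_{j+1}}w_ix^{j+1}(A_i)$ lies in $[0,(\varepsilon-\varepsilon^2/2)U_j]$.

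At least $1/\eta$ groups differ from the last $2J$ groups chosen. One of them has flow at most $\eta$ under $x^{j+1}$, and we take it as $P_{j+J+1}$. This gives (i) at stage $j+1$. Now set
$$w_{j+1}=\frac{\varepsilon U_j-\mu}{x^{j+1}(A_{j+1})-\varepsilon}.$$
This gives (ii). The denominator lies in $[1/2,1]$, so $\varepsilon^2U_j/2\le w_{j+1}\le U_j$, which is (iii).

*Step 5: The contradiction.* In passing from stage $j$ to stage $j+1$, we delete some scenarios and freeze some links at their costs under $x^{j+1}$. We also add two scenarios in which all routes have equal cost at $x^{j+1}$. Hence
$$\Theta_{j+1}(x^{j+1})\le\Theta_j(x^{j+1})\le\Theta_j(x^j),$$
and so $\Theta_j(x^j)\le\Theta_0(x^0)$ for all $j$.

On the other hand, (3.2), (3.3) and (ii) show that the weighted sum of the gaps at $x^j$ is at least
$$T_j(x^j)-(\varepsilon+5\gamma)U_j\ge\big(\varepsilon(1-\varepsilon)-7\gamma\big)U_j\ge\frac\varepsilon2U_j .$$
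The total weight is at most $(1+JL)U_j$, and all link costs lie in $[0,2]$.

Put $\delta=\varepsilon/(4(1+JL))$. The function $\psi$ is bounded away from zero on the compact subset of $S\times[0,2]^{\mathcal A}$ where $\operatorname{gap}\ge\delta$. Hence there is a constant $\kappa$ with $\operatorname{gap}\le\delta+\kappa\psi$ on $S\times[0,2]^{\mathcal A}$. Summing over the scenarios gives
$$\frac\varepsilon4U_j\le\kappa\,\Theta_j(x^j)\le\kappa\,\Theta_0(x^0).$$
This is impossible, since $U_j\to\infty$ by (iii). □

**Remark 3.2.** It is essential that $\psi$ sees the costs only at the current flow, as do all the functions in Remark 2.1. With access to the whole cost map, one could take as residual the excess of $\frac12\langle Hx,x\rangle+\langle k,x\rangle$ over its minimum on $S$. Minimizing its expectation is just the EV method.

## 4 Convex ER Models and Their Efficiency

Let $\beta>0$. We call a residual function *$\beta$-convex* if $x\mapsto\psi(x,Mx+q)$ is convex on $S$ for every symmetric matrix $M\succeq\beta I$ and every vector $q$.

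By [1, Theorem 2.1(a)], whose proof applies to any compact convex $S$, the function $f_\alpha$ is $\beta$-convex for $\alpha\ge1/(2\beta)$. On $\mathcal U(N,n)$ so is its route-based version, because $K^TMK\succeq\beta K^TK\succeq\beta I$.

**Theorem 4.1.** *For every $\rho<9/4$ there exists $n$ with the following property. For every $\beta>0$, every $\beta$-convex residual function on $\mathcal U(1,n)$ has a $\rho$-bad instance in which all slopes are at least $\beta$.*

The matching upper bound applies to link and route formulations alike. Its proof follows the variational inequality approach to efficiency bounds in [6, 12].

**Theorem 4.2.** *Let $S$ be a nonempty compact convex subset of the nonnegative orthant, and let $c(x,\omega)=M(\omega)x+q(\omega)$ with finitely many events. Suppose that $q(\omega)\ge0$ and that $M(\omega)\succeq\beta I$ is symmetric with nonnegative entries. If $\alpha\ge3/(2\beta)$, then every minimizer $x$ of $E[f_\alpha(x,c(x,\omega))]$ on $S$ satisfies $T(x)\le\frac94\min_ST$.*

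We need two lemmas for Theorem 4.1. The first describes the recession function [11, Section 8] of a convex residual in its cost argument.

**Lemma 4.3.** *Suppose that $S$ has more than one point and $\psi$ is $\beta$-convex. Then $\psi(x,\cdot)$ is convex for every $x\in S$, and*
$$\varphi(x,c)=\sup_{s>0}\frac{\psi(x,sc)}s=\lim_{s\to\infty}\frac{\psi(x,sc)}s\in[0,\infty]$$
*has the following properties.*

(a) *It is lower semicontinuous, and it is positively homogeneous and subadditive in $c$. It vanishes exactly when $\operatorname{gap}(x,c)=0$.*

(b) *If $x$ minimizes $\langle d,\cdot\rangle$ on $S$, then $\varphi(x,c+d)\le\varphi(x,c)$.*

(c) *If $\langle c,x\rangle<\langle c,y\rangle$, then $\varphi(x,c)\le\varphi(y,c)$.*

*Proof.* If $\langle\xi,\zeta\rangle>\beta\|\xi\|^2$, then the symmetric matrix
$$M=\beta I+\frac{(\zeta-\beta\xi)(\zeta-\beta\xi)^T}{\langle\xi,\zeta-\beta\xi\rangle}$$
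satisfies $M\succeq\beta I$ and $M\xi=\zeta$. Hence $\psi$ is convex on the segment from $(x,c)$ to $(y,d)$ whenever
$$\langle y-x,d-c\rangle>\beta\|y-x\|^2. \tag{4.1}$$

Let $x$ lie in the relative interior of $S$, and suppose that $\langle d-c,\cdot\rangle$ is not constant on $S$. Then (4.1) holds for points $y\in S$ arbitrarily close to $x$. By continuity, $\psi(x,\cdot)$ is convex on $[c,d]$. Such triples $(x,c,d)$ are dense, so the same holds for all triples.

Since $\psi(x,0)=0$, the quotient $\psi(x,sc)/s$ is nondecreasing in $s$. Thus $\varphi$ is positively homogeneous in $c$ and is a supremum of continuous functions that are convex in $c$. This gives (a), and (b) follows from (a).

For (c), note that $(x,0)$ and $(y,sc)$ satisfy (4.1) for large $s$. Thus
$$\psi(x+t(y-x),tsc)\le t\,\psi(y,sc)\qquad(0<t<1).$$
Divide by $ts$ and let $s\to\infty$. Then let $t\to0$ and use lower semicontinuity. □

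On $\mathcal U(1,n)$ we identify flows with points of the unit simplex in $\mathbb R^R$, and write $e_r$ for the unit vectors. By (b), $\varphi(x,c)$ depends only on the route costs $C=K^Tc$. It is also unchanged when a constant is added to all route costs. We therefore write $\varphi(x,C)$ as well.

We will use the following comparison. Suppose that $C\le C'$ and $\langle C',y\rangle<\langle C,x\rangle$. Suppose also that $C$ and $C'$ agree at some route of cost at most $\langle C',y\rangle$, and at some route of cost at least $\langle C,x\rangle$. Then
$$\varphi(y,C')\le\varphi(x,C). \tag{4.2}$$
Indeed, some flow $p$ on these two routes has $\langle C',y\rangle<\langle C',p\rangle=\langle C,p\rangle<\langle C,x\rangle$. Applying (c), (b) and (c) in turn gives $\varphi(y,C')\le\varphi(p,C')\le\varphi(p,C)\le\varphi(x,C)$.

**Lemma 4.4.** *Let $n\ge2$, and let $\psi$ be $\beta$-convex on $\mathcal U(1,n)$. Suppose that no instance with all slopes at least $\beta$ is $\rho$-bad. Take any instance with nonnegative slopes, put $\Phi(x)=\sum_iw_i\varphi(x,c^i(x))$, and let $B\subseteq R$ be nonempty. Then there is a flow $y$ supported on $B$ such that*
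$$T(y)\le\rho T(z)\quad\text{and}\quad\Phi(y)\le\Phi(z)$$
*for every flow $z$ supported on $B$.*

*Proof.* For a scenario $c$ and flows $y_s\to y$ and $z$, we have
$$\liminf_{s\to\infty}\frac{\psi(y_s,sc(y_s)+\beta y_s)}s\ge\varphi(y,c(y)),\qquad \limsup_{s\to\infty}\frac{\psi(z,sc(z)+\beta z)}s\le\varphi(z,c(z)). \tag{4.3}$$
To see the first inequality, fix $t>0$. For $s\ge t$ the quotient is at least $\psi(y_s,t(c(y_s)+\beta y_s/s))/t$. Let $s\to\infty$ and take the supremum over $t$. The second inequality follows from
$$\psi(z,sc(z)+\beta z)\le\tfrac12\psi(z,2sc(z))+\tfrac12\psi(z,2\beta z).$$

First let $B=R$. The instance with link costs $sc^i(x)+\beta x$ and weights $w_i/s$ has an ER solution $y_s$ within a factor $\rho$ of its optimum. Its total travel time converges uniformly to $T$ as $s\to\infty$. By (4.3), any cluster point of $y_s$ has the required properties.

For general $B$, add a scenario of weight $W$ with constant cost $1$ on the private links of the routes outside $B$. The first case gives a flow $y_W$ such that, for all $z$ supported on $B$,
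$$T(y_W)+W\sum_{r\notin B}(y_W)_r\le\rho T(z),\qquad\Phi(y_W)\le\Phi(z).$$
Take a cluster point as $W\to\infty$ and use lower semicontinuity. □

*Proof of Theorem 4.1.* We may assume $\rho\ge1$. Choose an integer $m\ge2$, a number $g_2$ and an integer $J$ such that
$$g_1:=\frac{3m}{4(m-1)}<g_2<\frac34+\Big(\frac32-\sqrt\rho\Big)^2,\qquad\Big(\frac{g_2}{g_1}\Big)^J>72 .$$
Let $n=3+J(m+1)$. Name three routes $u,v,b$, and divide the others into levels $1,\dots,J$ of $m+1$ routes each. Let $B_j$ consist of $u$, $v$ and the routes of the levels $1,\dots,j$.

Suppose that $\psi$ is $\beta$-convex and has no $\rho$-bad instance with slopes at least $\beta$. For $0\le j\le J$ define
$$\sigma_j=\inf\{\varphi(x,C):\ x\in S,\ C=0\text{ on }B_j,\ \langle C,x\rangle>1\}.$$
We show that these numbers grow geometrically, and then that they cannot grow by more than a fixed factor.

*Step 1: $g_2\sigma_{j-1}\le g_1\sigma_j$ for $1\le j\le J$.* Fix a pair $(x,C)$ admissible for $\sigma_j$. Let $r_0,\dots,r_m$ be the routes of level $j$. We place Example 1.1 on this level, with all of $B_{j-1}$ in the role of $d$. Consider the single scenario $c$ in which

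- each link $\{r_0,r_i\}$, $1\le i\le m$, costs $m$ times its flow;
- the link $B_{j-1}\cup\{r_0\}$ costs $3(m-1)$ times its flow;
- the private link of each $r\notin B_j$ costs $\frac32+g_1\max\{C_r,0\}$;
- all other links are free.

For a flow $y$ supported on level $j$, put $s=(m-1)y_{r_0}$. Every route in $B_{j-1}$ then costs $3s$. By the Cauchy–Schwarz inequality,
$$T(y)\ge(1+s)^2+\frac{3s^2}{m-1},$$
with equality when $r_1,\dots,r_m$ carry equal flows. In particular, the even flow with $s=0$ has $T=1$.

Let $y^*$ be the even flow with $s=1/2$, and let $C'$ be its vector of route costs minus $3/2$. Then $C'$ vanishes on $B_{j-1}$ and on $r_1,\dots,r_m$, and it is positive at $r_0$. Hence $C'\ge g_1C$, with equality at $u$ and at a route maximizing $C$. Also $\langle C',y^*\rangle=g_1<\langle g_1C,x\rangle$. By (4.2),
$$\varphi(y^*,c(y^*))\le g_1\varphi(x,C).$$

Lemma 4.4 gives a flow $y$ on level $j$ with $T(y)\le\rho$ and $\varphi(y,c(y))\le\varphi(y^*,c(y^*))$. For this flow $s\le\sqrt{T(y)}-1$, so
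$$T(y)-3s\ge\frac34+\Big(\frac32-\sqrt{T(y)}\Big)^2>g_2 .$$
Subtracting $3s$ from its route costs and dividing by $g_2$ gives a pair admissible for $\sigma_{j-1}$. Thus $g_2\sigma_{j-1}\le\varphi(y,c(y))\le g_1\varphi(x,C)$. Now take the infimum over $(x,C)$.

*Step 2: An upper bound on $\sigma_J$.* Let $p=\frac25e_u+\frac25e_v+\frac15e_b$. Exchanging the names $u$ and $v$ if necessary, assume that
$$\pi:=\varphi(p,e_u+e_b)\ge\varphi(p,e_v+e_b).$$
Lemma 4.3(a) gives $\pi>0$. The flow $p$ minimizes $\langle-e_u-e_v-e_b,\cdot\rangle$. By Lemma 4.3(b) and subadditivity,
$$\sigma_J\le\varphi(p,6e_b)\le6\varphi(p,e_u+e_v+2e_b)\le12\pi. \tag{4.4}$$
Since $\langle e_u+e_b,p\rangle=3/5$, Lemma 4.3(c) also gives
$$\pi\le\varphi(y,e_u+e_b)\quad\text{whenever }y_u\ge5/8. \tag{4.5}$$

*Step 3: $\pi\le6\sigma_0$.* Fix a pair $(x,C)$ admissible for $\sigma_0$, and put $C'=\max\{C,0\}+e_v$. Then $C'\ge C$, with equality at $u$ and at a route maximizing $C$. By (4.2), $\varphi(e_v,C')\le\varphi(x,C)$.

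Apply Lemma 4.4 with $B=\{u,v\}$ to the constant route costs $e_u+e_b$ and $C'$, with weights $1$ and $6$. Since $T(e_u)=1$, the resulting flow $y$ has $6y_v\le9/4$. Hence $y_u\ge5/8$, and (4.5) gives
$$\pi\le\Phi(y)\le\Phi(e_v)=6\varphi(e_v,C')\le6\varphi(x,C).$$

*Step 4: $\pi<\infty$.* Let $c$ and $d$ be the indicator vectors of the private links of $\{u,b\}$ and of $R\setminus\{u\}$, respectively. Consider the two scenarios with link costs $sc+\beta x$ and $td+\beta x$, and with weights $1/s$ and $6/t$.

We have $T(e_u)\to1$ as $s,t\to\infty$. Fix $t$ so large that $\rho T(e_u)\le9/4$ for all $s\ge t$. Then there are ER solutions $y_s$ with $(y_s)_u\ge5/8$.

The values $\Theta(y_s)\le\Theta(e_v)$ stay bounded as $s\to\infty$. Indeed, the contribution of the second scenario at $e_v$ is fixed, and that of the first tends to $\varphi(e_v,c)=0$ by (4.3). By (4.3) again, a cluster point $y$ of $y_s$ has $\varphi(y,c)<\infty$. Now (4.5) gives $\pi<\infty$.

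Combining the four steps, we obtain
$$\Big(\frac{g_2}{g_1}\Big)^J\frac\pi6\le\Big(\frac{g_2}{g_1}\Big)^J\sigma_0\le\sigma_J\le12\pi$$
with $0<\pi<\infty$. This contradicts the choice of $J$. □

*Proof of Theorem 4.2.* Fix $z\in S$ and suppress $\omega$. Let $y$ be the maximizer defining $f_\alpha(x,Mx+q)$. The gradient formula for the regularized gap function [7] and the optimality of $x$ give
$$E\big\langle Mx+q+(M-\alpha^{-1}I)(x-y),\,x-z\big\rangle\le0 .$$
The optimality of $y$ gives $\langle Mx+q-\alpha^{-1}(x-y),\,y-z\rangle\le0$ for each event. Taking expectations and adding, we obtain $T(x)-\frac94T(z)+E[\Delta]\le0$, where
$$\Delta=\big\langle M(x-\tfrac32z),x-\tfrac32z\big\rangle+\langle My,z\rangle+\langle q,y+\tfrac14z\rangle+\frac{\|y-z\|^2-\|x-z\|^2}\alpha .$$

It remains to show that $\Delta\ge0$. The entries of $M$ are nonnegative and its diagonal entries are at least $\beta$, so $\langle My,z\rangle\ge\beta\langle y,z\rangle$. With $\tau=1/(\alpha\beta)\in(0,2/3]$, it follows that
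$$\Delta/\beta\ge\|x-\tfrac32z\|^2+\langle y,z\rangle+\tau\big(\|y-z\|^2-\|x-z\|^2\big).$$
The right side is affine in $\tau$ and nonnegative at $\tau=0$. At $\tau=2/3$ it equals
$$\tfrac13\|x-\tfrac52z\|^2+\tfrac23\|y-\tfrac14z\|^2+\tfrac18\|z\|^2\ge0 .$$
Hence $\Delta\ge0$. □

## 5 A Nonconvex ER Model

We now show that Theorem 4.1 fails without convexity and that Theorem 3.1 is nearly sharp. Define
$$\psi^*(x,c)=\max_{y\in S}\Big\{\langle c,x-y\rangle-\frac1{41}\sum_{a\in\mathcal A}|c_a|\max\{x_a-7y_a,0\}\Big\}.$$
This is the gap function with a small charge whenever the comparison flow $y$ nearly abandons a used link. Its value is computed by one linear program.

**Theorem 5.1.** *On every network, the following statements hold.*

(a) *The function $\psi^*$ is a residual function, and $\frac67\operatorname{gap}\le\psi^*\le\operatorname{gap}$.*

(b) *For every instance in the sense of Section 2, every local minimizer $x$ on $S$ of the ER model with $\psi^*$ satisfies $T(x)\le\frac{41}{20}\min_ST$.*

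*Proof.* (a) Continuity and the upper bound are clear. For the lower bound, take $y=\frac17x+\frac67y'$, where $y'$ minimizes $\langle c,\cdot\rangle$ on $S$. The charge vanishes at this $y$.

(b) For $c\ge0$ we have $\frac{41}{40}\psi^*(x,c)=\max_{y\in S}\sum_ac_a\,g(x_a,y_a)$, where
$$g(\xi,\zeta)=\min\Big\{\xi-\frac{17}{20}\zeta,\ \frac{41}{40}(\xi-\zeta)\Big\}.$$
The second term attains the minimum exactly when $7\zeta\ge\xi$.

Fix $z\in S$ and put $x^t=x+t(z-x)$ for $0<t<1$. In a given scenario $c$, let $y$ attain the maximum at $(x^t,c(x^t))$. At $(x,c(x))$ we use the feasible point $\tilde y=(1-t)y+tz$. This gives
$$\frac{41}{40}\big[\psi^*(x,c(x))-\psi^*(x^t,c(x^t))\big]\ge\sum_a\big[c_a(x)g(x_a,\tilde y_a)-c_a(x^t)g(x^t_a,y_a)\big]. \tag{5.1}$$

Consider one link, drop its index, and write its cost as $hx+k$. Choose
$$(\lambda,\mu)\in\Big\{\Big(1,\frac{17}{20}\Big),\Big(\frac{41}{40},\frac{41}{40}\Big)\Big\}$$
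with $g(x,\tilde y)=\lambda x-\mu\tilde y$. Then $g(x^t,y)\le\lambda x^t-\mu y$. Also $y=\tilde y+t(\tilde y-z)+O(t^2)$, uniformly because $S$ is bounded. Since $hx^t+k\ge0$, the term of this link in (5.1) is at least
$$tk\big[\lambda x+\mu\tilde y-(\lambda+\mu)z\big]+th\big[2\lambda x^2-(2\lambda+\mu)xz+\mu\tilde yz\big]-O(t^2).$$

The first bracket is at least $x-\frac{41}{20}z$, because $\lambda\ge1$ and $\lambda+\mu\le\frac{41}{20}$.

The second bracket is at least $x^2-\frac{41}{20}z^2$. To see this, use $\tilde y\ge0$ for the first choice of $(\lambda,\mu)$ and $\tilde y\ge x/7$ for the second. The difference is then at least, respectively,
$$x^2-\frac{57}{20}xz+\frac{41}{20}z^2\qquad\text{or}\qquad\frac{21}{20}x^2-\frac{41}{14}xz+\frac{41}{20}z^2 .$$
Both forms are nonnegative, since $(57/20)^2<41/5$ and $(41/14)^2<861/100$.

Summing over links and scenarios, we obtain
$$\frac{41}{40}\big[\Theta(x)-\Theta(x^t)\big]\ge t\Big[T(x)-\frac{41}{20}T(z)\Big]-O(t^2).$$
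At a local minimizer the left side is nonpositive for small $t$. Dividing by $t$ and letting $t\to0$ completes the proof. □

**Remark 5.2.** Convexity was sought in [1] because a local method may miss the global minimum of a nonconvex ER model. The bound in Theorem 5.1 does not require a global minimum. On the network of Theorem 4.1 with $\rho=2.2$, every local minimizer for $\psi^*$ is within the factor $2.05$. On the same network, each $\beta$-convex residual function has an instance where all its global minimizers exceed the factor $2.2$.

## 6 Conclusion

We have studied how far the ER approach to traffic equilibrium can be improved through the choice of residual function, for fixed demands, prescribed route sets and separable affine costs. Among $\beta$-convex residual functions, on instances with slopes at least $\beta$, the best price of anarchy is exactly $9/4$. The regularized gap function attains it once $\alpha$ is at least three times the convexity threshold of [1]. Among all continuous residual functions the best value lies between $2$ and $2.05$, so none matches the value $4/3$ of the EV method.

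We have not determined the exact value in $[2,2.05]$. It also remains open whether Theorem 3.1 holds when every path of a graph must be allowed as a route, and what the corresponding constants are for polynomial costs.

## References

[1] R.P. Agdeppa, N. Yamashita and M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, *Pacific Journal of Optimization* 6 (2010) 3–19.

[2] D. Braess, Über ein Paradoxon aus der Verkehrsplanung, *Unternehmensforschung* 12 (1968) 258–268.

[3] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Mathematics of Operations Research* 30 (2005) 1022–1038.

[4] X. Chen, T.K. Pong and R.J.-B. Wets, Two-stage stochastic variational inequalities: an ERM-solution procedure, *Mathematical Programming* 165 (2017) 71–111.

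[5] X. Chen, R.J.-B. Wets and Y. Zhang, Stochastic variational inequalities: residual minimization smoothing sample average approximations, *SIAM Journal on Optimization* 22 (2012) 649–673.

[6] J.R. Correa, A.S. Schulz and N.E. Stier-Moses, Selfish routing in capacitated networks, *Mathematics of Operations Research* 29 (2004) 961–976.

[7] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming* 53 (1992) 99–110.

[8] A. Hori, Y. Yamakawa and N. Yamashita, Distributionally robust expected residual minimization for stochastic variational inequality problems, arXiv:2111.07500, 2021.

[9] P. Kleer and G. Schäfer, The impact of worst-case deviations in non-atomic network routing games, *Theory of Computing Systems* 63 (2019) 54–89.

[10] M.J. Luo and G.H. Lin, Expected residual minimization method for stochastic variational inequality problems, *Journal of Optimization Theory and Applications* 140 (2009) 103–116.

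[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] T. Roughgarden and F. Schoppmann, Local smoothness and the price of anarchy in splittable congestion games, *Journal of Economic Theory* 156 (2015) 317–342.

[13] T. Roughgarden and É. Tardos, Bounding the inefficiency of equilibria in nonatomic congestion games, *Games and Economic Behavior* 47 (2004) 389–403.

[14] C. Zhang, X. Chen and A. Sumalee, Robust Wardrop's user equilibrium assignment under stochastic demand and supply: expected residual minimization approach, *Transportation Research Part B* 45 (2011) 534–552.
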